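# The Johnson Radius Limits Sparse Prototype Codes for Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In deep representations, the accuracy of a prototype classifier on a given class can be predicted from a short list of rival classes and a renormalization of the class radius. We ask when geometry forces this sparsity, and how large the renormalization must be. Suppose that the class is Gaussian with arbitrary covariance, and that each unit centroid has overlap above $\eta$ with a bounded number of others. Let $r$ bound the class radius transverse to its own centroid, and let $R_J=\sqrt{(1-\eta)/\eta}$ be the Johnson radius of coding theory. Allow $K$ rivals and a class-dependent inflation of the radius by at most $\lambda$. For $r\ne R_J$, we prove that the worst-case error of the best such prediction, over all dimensions and numbers of classes, converges as $K\to\infty$ to
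$$\sup_{t\ge0}\big[\Phi(t)-\Phi(\lambda(1-r/R_J)\,t)\big].$$
Below $R_J$, the factor $R_J/(R_J-r)$ is therefore necessary and sufficient. Above $R_J$, the worst-case error is one. For Gaussian classes with orthonormal centroids we find the optimal rate in $K$, and show that ranking rivals by projected variance loses a factor of order $\ln K$ in the worst case. For $P$ random centroids in dimension $N$, and classes with $q>2$ bounded moments and a true-class logit of bounded density, the worst-case threshold for sparsity is $P=N^{q/2+o(1)}$.

## 1 Introduction

A classifier with a thousand classes has a thousand ways to fail, but trained representations use few of them. Avidan, Lee and Sompolinsky (2026) found that, in 36 vision, audio and language models, the prototype accuracy of a class is well predicted from about twenty rivals. Their theory restricts a Gaussian class to these rivals and multiplies its radius by a fitted factor $\lambda$, which they attribute to heavy tails. The sparsity is measured and then built into the model. This leaves a basic question: could a class of bounded radius have failed to be sparse? If not, sparsity says little about what a network has learned. If so, we should identify the quantity that decides.

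Geometric theories of classification, such as manifold capacity (Chung et al., 2018) and the theory of few-shot learning (Sorscher et al., 2022), concern separability and pairwise errors. Closer to our question is the sparsification of Gaussian maxima. Klartag and Mendelson (2005) bound a maximum by a maximum over few indices, with a loss of the order of the Gaussian width. De et al. (2024) and Nadimpalli (2026) approximate it arbitrarily well by boundedly many *shifted* variables, and such shifts cannot be avoided in general. In classification, a shift uses up the margin of a rival, so its size is what matters. The width bound does not settle this, since the width can be of the order of the radius even for orthonormal centroids.

Our approach comes from list decoding. The Johnson bound (Johnson, 1962; Guruswami and Sudan, 2001) says that, within a certain radius, each example is close to only a few centroids. That list changes from example to example, whereas a sparse prototype code needs one list for the whole class. Known links between list decoding and random noise (Pernice et al., 2024) concern vanishing error under independent symbol noise. Here the covariance is arbitrary and the error rate is of order one.

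We make three contributions:

**Exact phase diagram:** For Gaussian classes and incoherent centroids, we compute the limiting worst-case error of predicting accuracy from $K$ rivals and a renormalized radius (Sec. 3). The main step is a class-level Johnson bound: after boundedly many rivals are removed, all the others together use up at most a fraction $r/R_J+o(1)$ of the margin in expectation. This constant is sharp.

**Optimal rival selection:** For Gaussian classes and orthonormal centroids, the best $K$ rivals leave a worst-case error of order $1/\sqrt{K\ln K}$. The $K$ rivals of largest projected variance leave $\sqrt{\ln K/K}$ (Sec. 4).

**A threshold for heavy tails:** For random centroids and $q>2$ bounded moments, under a density condition, sparsity is forced for polynomially fewer than $N^{q/2}$ classes and can fail completely for polynomially more (Sec. 5).

## 2 Setup and Notation

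We follow the notation of Avidan et al. (2026). There are $P$ centroids $\mathbf c_\mu\in\mathbb R^N$ with distinct unit directions $\hat{\mathbf c}_\mu$, and $k$ is the true class. The overlaps are $G_{\mu\mu'}=\hat{\mathbf c}_\mu\cdot\hat{\mathbf c}_{\mu'}$ and $g_\mu=G_{k\mu}$. Throughout, $z$ is a standard normal variable with CDF $\Phi$ and density $\phi$.

**Definition 2.1** (*class geometry*): Write an example as $\mathbf x=\|\mathbf c_k\|(\hat{\mathbf c}_k+\boldsymbol\delta)$ with $\mathbb E\boldsymbol\delta=0$. Decompose $\boldsymbol\delta=-\xi\hat{\mathbf c}_k+\boldsymbol\delta_\perp$ with $\boldsymbol\delta_\perp\perp\hat{\mathbf c}_k$. The radius, variance fractions and transverse radius are
$$R^2=\mathbb E\|\boldsymbol\delta\|^2,\qquad \sigma_\mu^2=\frac{\mathbb E(\hat{\mathbf c}_\mu\cdot\boldsymbol\delta)^2}{R^2},\qquad R_\perp^2=\mathbb E\|\boldsymbol\delta_\perp\|^2=R^2(1-\sigma_k^2).$$
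The standardized projections are $s_\mu=\hat{\mathbf c}_\mu\cdot\boldsymbol\delta/(R\sigma_\mu)$, with $s_\mu=0$ if $\sigma_\mu=0$. The set $\mathcal R_K$ consists of the $K$ rivals with largest $\sigma_\mu$.

**Definition 2.2** (*sparse prediction*): For a list $S$ of rivals and $\lambda\ge1$, let
$$\mathrm{Acc}_S(\lambda)=\Pr\big[(\hat{\mathbf c}_k-\hat{\mathbf c}_\mu)\cdot(\hat{\mathbf c}_k+\lambda\boldsymbol\delta)>0\ \text{ for all }\mu\in S\big].$$
The true accuracy $\mathrm{Acc}$ is the case of all rivals and $\lambda=1$. The error of the best sparse prediction is
$$\Delta_K(\lambda)=\min_{|S|\le K}\ \min_{1\le\lambda'\le\lambda}\big|\mathrm{Acc}_S(\lambda')-\mathrm{Acc}\big|.$$

The formula of Avidan et al. evaluates $\mathrm{Acc}_{\mathcal R_K}(\lambda)$ under an additional conditional independence assumption, which we do not make. They fit one factor per model, whereas $\lambda'$ may depend on the class. Our lower bounds therefore also hold for a global factor, while our upper bounds concern the range $[1,\lambda]$ in which the factor of each class lies.

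**Definition 2.3** (*stereographic coordinates*): For each rival, let
$$\mathbf b_\mu=\frac{\hat{\mathbf c}_\mu-g_\mu\hat{\mathbf c}_k}{1-g_\mu},\qquad X_\mu=\mathbf b_\mu\cdot\boldsymbol\delta=\mathbf b_\mu\cdot\boldsymbol\delta_\perp,\qquad Y_\mu=\xi+X_\mu .$$
Since $\hat{\mathbf c}_k-\hat{\mathbf c}_\mu=(1-g_\mu)(\hat{\mathbf c}_k-\mathbf b_\mu)$, every rival has unit margin in these coordinates:
$$\mathrm{Acc}_S(\lambda)=\Pr\Big[\max_{\mu\in S}Y_\mu<1/\lambda\Big].\tag{1}$$

## 3 Incoherent Gaussian Model

**Assumption 3.1** (*incoherent centroids*). Fix $0<\eta<1$ and an integer $m\ge0$. Each unit centroid has overlap greater than $\eta$ with at most $m$ others.

The exceptions allow for groups of similar classes, such as leopard, jaguar and cheetah.

**Assumption 3.2** (*Gaussian class*). Fix $r>0$. The residual $\boldsymbol\delta$ is Gaussian, with any covariance for which $R_\perp\le r$.

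Let $D_K(r,\lambda)$ be the supremum of $\Delta_K(\lambda)$ over all $N$, $P$, centroids and classes satisfying Assumptions 3.1–3.2. Set
$$R_J=\sqrt{\frac{1-\eta}{\eta}},\qquad \Psi(\theta)=\sup_{t\ge0}\,[\Phi(t)-\Phi(\theta t)].$$
Then $\Psi=0$ for $\theta\ge1$ and $\Psi=1$ for $\theta<0$. For $0<\theta<1$ the supremum is attained at $t^2=2\ln(1/\theta)/(1-\theta^2)$, and $\Psi$ decreases continuously from $1/2$ to $0$.

**Theorem 3.3** (*worst-case error of sparse prediction*). For every $\lambda\ge1$ and $r\ne R_J$,
$$\lim_{K\to\infty}D_K(r,\lambda)=\Psi\big(\lambda(1-r/R_J)\big).\tag{2}$$
The right side is a lower bound on $D_K$ for every $K$. If $r<r'<R_J$, there are $C,c>0$ depending only on $\eta,m,r,r'$ such that
$$D_K(r,\lambda)\le\Psi\big(\lambda(1-r'/R_J)\big)+CK^{-c}.\tag{3}$$

The proof is in Appendices A.1–A.2. The extremal centroids share a subspace of dimension $d\gg\ln K$, and the transverse residual is isotropic in that subspace. Each rival is then nearly harmless, but for almost every example some rival lines up with the residual.

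**Predictions.** The theorem gives three phases.

(i) *Sparse phase.* If $r<R_J$ and $\lambda\ge\lambda_c:=R_J/(R_J-r)$, boundedly many rivals reproduce the accuracy of every class to any fixed precision. For $\lambda>\lambda_c$, the error decays as a power of $K$, uniformly in $N$ and $P$.

(ii) *Biased phase.* If $r<R_J$ and $\lambda<\lambda_c$, a positive worst-case error survives any bounded number of rivals. Without renormalization it is about $0.24\,r/R_J$ for small $r$, about $0.16$ at $r=R_J/2$, and tends to $1/2$ as $r\uparrow R_J$. A factor $\lambda>1$ can thus be necessary for exactly Gaussian data.

(iii) *Dense phase.* If $r>R_J$, then $D_K=1$ for every $K$ and $\lambda$. The transition at $R_J$ is discontinuous.

The phase boundaries do not depend on $m$. They are also unchanged if we constrain $R$ in place of $R_\perp$ (Remark A.2.3). In the dense phase, even the full list of true–rival statistics is insufficient.

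**Proposition 3.4** (*rival–rival overlaps matter*). Fix $r>R_J$ and $\lambda\ge1$. There are $c>0$ and two sequences of configurations satisfying Assumptions 3.1–3.2, with $m=0$ and $P<N$, such that:

(a) In the first, $\mathrm{Acc}\to0$, while $\mathrm{Acc}_S(\lambda)\to1$ uniformly over $|S|\le P^c$. In the second, $\mathrm{Acc}\to1$.

(b) The two have the same $N$, $P$, $R$ and $\sigma_k$, and the same $g_\mu$, $\sigma_\mu$ and $\rho_\mu=\mathbb E[s_ks_\mu]$ for every rival.

The quantities in (b) are all the geometric inputs of the mean-field formula of Avidan et al.

## 4 Rival Selection

Orthonormal centroids correspond to $\eta\to0$, where (2) vanishes without renormalization. We can then ask how fast the error decays.

**Theorem 4.1** (*optimal rates*). Fix $r>0$. Take suprema over all $N$ and $P$, orthonormal centroids, and Gaussian classes with $R_\perp\le r$. As $K\to\infty$,
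$$\sup\Delta_K(1)=\Theta\Big(\frac1{\sqrt{K\ln K}}\Big),\qquad \sup\big[\mathrm{Acc}_{\mathcal R_K}(1)-\mathrm{Acc}\big]=\Theta\Big(\sqrt{\frac{\ln K}{K}}\Big),$$
with constants depending only on $r$.

The upper bound for $\mathcal R_K$ rests on an estimate of Paes Leme et al. (2025) for Gaussian variables of bounded total variance. The optimal rate comes from a different rule: repeatedly delete, among the rivals of small variance, the one least likely to beat the others. This rule detects redundant rivals, which $\sigma_\mu$ cannot see. Its guarantee holds for any centroids for which $\sum_\mu\mathrm{Var}\,X_\mu$ is bounded (Appendix A.3).

## 5 Non-Gaussian Tails

Real projections have power-law tails, so we now replace Gaussianity by a moment bound.

**Assumption 5.1** (*random centroids, regular class*). The centroids are i.i.d. $\mathcal N(0,I_N)$, with $P=\lceil N^\beta\rceil$, fixed $\beta>0$ and $N\to\infty$. Fix $q>2$. A class, whose law may depend on the centroids, is $(r,M,H)$-*regular* if $R\le r$, if $\mathbb E|s_\mu|^q\le M$ for every rival, and if $\xi$ has a density bounded by $H$.

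**Theorem 5.2** (*moment threshold*). Under Assumption 5.1, the following hold with probability tending to one over the centroids.

(a) If $\beta<q/2$, every $(r,M,H)$-regular class satisfies
$$\mathrm{Acc}_{\mathcal R_K}(1)-\mathrm{Acc}\le C\,K^{-(q-2)/(2q+2)}+o(1),$$
where $C=C(q,r,M,H)$ and the $o(1)$ term is uniform over classes and $K$.

(b) If $\beta>q/2$, fix $r>1$, $\lambda\ge1$, $\varepsilon>0$ and $M=2^q\,\mathbb E|z|^q$. For a suitable $H=H(r,\lambda,\varepsilon)$, some $(r,M,H)$-regular class has $\mathrm{Acc}\le\varepsilon$ and $\mathrm{Acc}_S(\lambda)\ge1-\varepsilon-|S|/(P-1)$ for every $S$.

The proof is in Appendix A.4. These centroids satisfy Assumption 3.1 for every fixed $\eta$ with probability tending to one, so Gaussian classes are sparse for every $\beta$. Hence no fixed number of projection moments can replace Gaussianity in Theorem 3.3.

A density with tails $|s|^{-\nu}$ has moments of all orders $q<\nu-1$, which for $\nu>3$ puts the threshold at $P\approx N^{(\nu-1)/2}$. Avidan et al. report $\nu\ge3.7$, $P\le1000$ and $N\ge384$, all on the sparse side. This comparison is only indicative, because their centroids are not random and their fits pool the right tails of selected rivals.

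## 6 Discussion

For Gaussian classes, sparse prediction is guaranteed below a radius set by the centroid overlaps. In that range its success requires no special orientation of the within-class variability, although the identity of the rivals and the accuracy itself still depend on that orientation. Above the Johnson radius, sparsity is a real property of the representation.

The results suggest two measurements. The first is the smallest admissible $\eta$ as a function of $m$, which would locate trained models in the phase diagram. The second is the factor needed to match the empirical $K$-way accuracy to the full accuracy, which would separate truncation from heavy tails. The split may be substantial: Avidan et al. report a truncation gap of about 3% at $K=20$, and an excess of about 6% for their theory at $\lambda=1$.

Our results are worst-case statements, and we ran no experiments. The constants in (3) are too large to certify $K=20$. We have not determined the limit exactly at $r=R_J$.

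## A Theoretical Proofs

For a Gaussian class, (1) shows that $\mathrm{Acc}_S(\lambda)$ is continuous and nonincreasing in $\lambda$. Since $\mathrm{Acc}_S(1)\ge\mathrm{Acc}$,
$$\Delta_K(\lambda)=\min_{|S|\le K}\big(\mathrm{Acc}_S(\lambda)-\mathrm{Acc}\big)_+ .\tag{4}$$
We use two classical facts.

**Fact A.** Let $F$ be the maximum of finitely many jointly Gaussian variables with standard deviations at most $v$. Then $F$ has the law of $f(z)$, where $f$ is nondecreasing, convex (Ehrhard, 1983) and $v$-Lipschitz (Borell, 1975; Sudakov and Tsirelson, 1978). Jensen's inequality gives $f(0)\le\mathbb EF$. Hence $f(z)\le\mathbb EF+vz_+$ and $\Pr[F>\mathbb EF+\tau]\le e^{-\tau^2/2v^2}$. The last bound also holds, with $v=1$, for the norm of a standard Gaussian vector.

**Fact B** (Nelson, 1973). Let $\mathbf y,\mathbf y'$ be i.i.d. centered Gaussian vectors and let $0<u<1$. Then $\bar w(\mathbf y)=\mathbb E_{\mathbf y'}\,w(u\mathbf y+\sqrt{1-u^2}\,\mathbf y')$ satisfies $\|\bar w\|_2\le\|w\|_{1+u^2}$.

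### A.1 Upper bound in Theorem 3.3

Let $T=\{\mu\neq k:g_\mu\le\eta\}$, and let $S_0$ consist of the other rivals, so $|S_0|\le m$. Put
$$\kappa=1/R_J,\qquad L^2=\frac{1+\eta}{1-\eta},\qquad B=\frac{m+1}{1-\eta}.$$

**Lemma A.1.1** (*Johnson inequality*). For $\mu\in T$ we have $\|\mathbf b_\mu\|\le L$. For nonnegative weights on $T$ with $\sum w_\mu\le1$,
$$\Big\|\sum_\mu w_\mu\mathbf b_\mu\Big\|^2\le\kappa^2+B\sum_\mu w_\mu^2 .$$

*Proof.* Write $g=g_\mu$ and $g'=g_{\mu'}$. Then
$$\mathbf b_\mu\cdot\mathbf b_{\mu'}=\frac{G_{\mu\mu'}-gg'}{(1-g)(1-g')},$$
so $\|\mathbf b_\mu\|^2=(1+g)/(1-g)\le L^2$. The identity
$$(1-\eta)(\eta-gg')-\eta(1-g)(1-g')=-(\eta-g)(\eta-g')\le0$$
shows that $\mathbf b_\mu\cdot\mathbf b_{\mu'}\le\kappa^2$ whenever $G_{\mu\mu'}\le\eta$. Each row has at most $m+1$ other entries, counting the diagonal, and each is at most $L^2=\kappa^2+1/(1-\eta)$. Apply $w_\mu w_{\mu'}\le(w_\mu^2+w_{\mu'}^2)/2$ to the excess over $\kappa^2$. ∎

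**Lemma A.1.2** (*class-level Johnson bound*). Let $\mathbf y$ be centered Gaussian with $\mathbb E\|\mathbf y\|^2\le r^2$. For each $n\ge1$ there is $S\subseteq T$ with $|S|\le n$ and
$$\mathbb E\max_{\mu\in T\setminus S}(\mathbf b_\mu\cdot\mathbf y)_+\le h_nr,\qquad h_n=\inf_{0<u<1}\frac1u\sqrt{\kappa^2+B\,n^{-(1-u^2)/(1+u^2)}},$$
where an empty maximum is zero. Moreover, $h_n\to\kappa$.

*Proof.* We first penalize rivals until none of them wins often. For $\epsilon>0$ and $\pi\in[0,\infty)^T$, set
$$\mathcal Z=1+\sum_\mu e^{(\mathbf b_\mu\cdot\mathbf y-\pi_\mu)/\epsilon},\qquad w_\mu(\mathbf y)=\frac{e^{(\mathbf b_\mu\cdot\mathbf y-\pi_\mu)/\epsilon}}{\mathcal Z}.$$
The function $\epsilon\,\mathbb E\ln\mathcal Z+n^{-1}\sum\pi_\mu$ is smooth and coercive in $\pi$, with partial derivatives $1/n-\mathbb Ew_\mu$. At a minimizer, $\mathbb Ew_\mu\le1/n$ for all $\mu$, with equality on $S=\{\mu:\pi_\mu>0\}$. As $\sum w_\mu\le1$, we get $|S|\le n$.

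The quantity $\epsilon\ln\mathcal Z$ equals $\sum w_\mu(\mathbf b_\mu\cdot\mathbf y-\pi_\mu)$ plus $\epsilon$ times the entropy of a distribution on at most $P$ points. Therefore
$$\max_{\mu\in T\setminus S}(\mathbf b_\mu\cdot\mathbf y)_+\le\epsilon\ln\mathcal Z\le\sum_\mu w_\mu\,\mathbf b_\mu\cdot\mathbf y+\epsilon\ln P.\tag{5}$$

Next we smooth the weights, adapting the use of hypercontractivity in the study of chaos for Gaussian maximizers (Chatterjee, 2014). Define $\bar w_\mu$ as in Fact B. Then $\bar w_\mu\geq0$ and $\sum\bar w_\mu\le1$. Since $0\le w_\mu\le1$,
$$\sum_\mu\mathbb E\bar w_\mu^2\le\sum_\mu(\mathbb Ew_\mu)^{2/(1+u^2)}\le n^{-(1-u^2)/(1+u^2)}.$$
The vector $\tilde{\mathbf y}=u\mathbf y+\sqrt{1-u^2}\,\mathbf y'$ has the law of $\mathbf y$, and $\mathbb E[\mathbf y\mid\tilde{\mathbf y}]=u\tilde{\mathbf y}$. By Cauchy–Schwarz and Lemma A.1.1,
$$u\,\mathbb E\sum_\mu w_\mu\,\mathbf b_\mu\cdot\mathbf y=\mathbb E\Big[\Big(\sum_\mu\bar w_\mu\mathbf b_\mu\Big)\cdot\mathbf y\Big]\le r\sqrt{\kappa^2+B\,n^{-(1-u^2)/(1+u^2)}}.$$
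Insert this in (5) and let $\epsilon\to0$ along a sequence on which $S$ is constant. Finally, $h_n\ge\kappa$, and $\limsup h_n\le\kappa/u$ for every $u<1$. ∎

**Lemma A.1.3** (*a list that tracks the maximum*). For $\tau>0$ there are $d_0,c_0>0$, depending only on $\eta,m,\tau$, with the following property. For every nonempty $U\subseteq T$ and integer $d\ge d_0$, some $S\subseteq U$ with $|S|\le(2+8L^2/\tau^2)^{d/2}$ satisfies
$$\Pr\Big[\max_UX_\mu>\max_SX_\mu+(\kappa+6\tau)r\Big]\le3e^{-c_0d}.$$

*Proof.* By scaling, take $r=1$. Let $\ell_1\ge\ell_2\ge\cdots$ be the covariance eigenvalues of $\boldsymbol\delta_\perp$, with eigenvectors $\mathbf f_i$, adding zero dimensions if necessary. Write $\boldsymbol\delta_\perp=\mathbf y_1+\mathbf y_2$, where $\mathbf y_1=\sum_{i\le d}\sqrt{\ell_i}\,\gamma_i\mathbf f_i$ and $\boldsymbol\gamma\sim\mathcal N(0,I_d)$ is independent of $\mathbf y_2$. Since $\ell_{d+1}\le1/d$, each $\mathbf b_\mu\cdot\mathbf y_2$ with $\mu\in T$ has standard deviation at most $L/\sqrt d$.

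Choose $n_0$ with $h_{n_0}\le\kappa+\tau$. Applying Lemma A.1.2 to $\mathbf y_2$ and bounding the removed rivals individually gives
$$\mathbb E\max_U\mathbf b_\mu\cdot\mathbf y_2\le\kappa+\tau+n_0L/\sqrt d\le\kappa+2\tau$$
for $d\ge d_0$. By Fact A, this maximum exceeds $\kappa+3\tau$ with probability at most $e^{-\tau^2d/2L^2}$.

Write $\mathbf b_\mu\cdot\mathbf y_1=\mathbf a_\mu\cdot\boldsymbol\gamma$, where $a_{\mu i}=\sqrt{\ell_i}\,\mathbf b_\mu\cdot\mathbf f_i$. Let $S$ index a maximal $\epsilon$-separated subset of $\{\mathbf a_\mu:\mu\in U\}$, with $\epsilon=\tau/\sqrt d$. The open balls of radius $\epsilon/2$ around these points are disjoint. By Cauchy–Schwarz in each coordinate, they lie in the ellipsoid $\sum_ix_i^2/(L^2\ell_i+\epsilon^2/4)\le2$. Comparing volumes, and using $\sum\ell_i\le1$ with the AM–GM inequality,
$$|S|\le\prod_{i\le d}(2+8L^2\ell_i/\epsilon^2)^{1/2}\le(2+8L^2/\tau^2)^{d/2}.$$

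Let $J$ maximize $\mathbf b_\mu\cdot\mathbf y_1$ over $S$. Except with probability $e^{-d/2}$, we have $\|\boldsymbol\gamma\|\le2\sqrt d$, and so $\max_U\mathbf b_\mu\cdot\mathbf y_1\le\mathbf b_J\cdot\mathbf y_1+2\tau$. As $J$ is independent of $\mathbf y_2$, we have $\mathbf b_J\cdot\mathbf y_2\ge-\tau$ except with probability $e^{-\tau^2d/2L^2}$. Outside the three exceptional events, $\max_UX_\mu\le X_J+\kappa+6\tau$. ∎

**Lemma A.1.4** (*window bound*). Let $F$ be as in Fact A, with $\mathbb EF\le\varrho<1$. Then
$$\Pr[1\le F<\varrho+1/\lambda]\le\Psi(\lambda(1-\varrho)).$$

*Proof.* Write $F=f(z)$, so $f(0)\le\varrho$. If $f$ never reaches $1$, the probability is zero. Otherwise let $t_1>0$ be the first point with $f(t_1)=1$. Convexity gives $f(t)\ge\varrho+(1-\varrho)t/t_1$ for $t\ge t_1$. With $\theta=\lambda(1-\varrho)$, the event therefore implies $t_1\le z<t_1/\theta$, which has probability at most $\Psi(\theta)$. ∎

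*Proof of (3).* Put $\varrho=\kappa r'<1$, and choose $\tau>0$ with $(\kappa+6\tau)r=\varrho$. Choose $n$ with $h_nr\le\varrho$. Let $S_1$ be the set given by Lemma A.1.2 for $\boldsymbol\delta_\perp$, and put $U=T\setminus S_1$. If $U$ is empty, $S_0\cup S_1$ contains every rival and the error is zero. Otherwise take $S_2\subseteq U$ from Lemma A.1.3, and set $S=S_0\cup S_1\cup S_2$.

The variable $F=\max_UY_\mu$ has $\mathbb EF\le\varrho$, because $\mathbb E\xi=0$. Suppose that an example is misclassified although $\max_SY_\mu<1/\lambda$. The error must come from $U$, so $F\ge1$. Outside the exceptional event of Lemma A.1.3, we also have $F\le\max_{S_2}Y_\mu+\varrho<1/\lambda+\varrho$. Lemma A.1.4 gives
$$\mathrm{Acc}_S(\lambda)-\mathrm{Acc}\le\Psi(\lambda(1-\varrho))+3e^{-c_0d}.$$
Take the largest $d$ with $m+n+(2+8L^2/\tau^2)^{d/2}\le K$, and absorb small $K$ into $C$. With (4), this proves (3). Letting $K\to\infty$ and then $r'\downarrow r$ gives the upper bound in (2) for $r<R_J$. For $r>R_J$ that bound is trivial. ∎

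### A.2 Extremal configurations

**Definition A.2.1** (*shared-subspace model*). Fix $0<\epsilon<1$ and $v>0$. Let $\{\mathbf u_\mu\}$ be an $\epsilon$-net of the unit sphere of $\mathbb R^d$ with at most $(3/\epsilon)^d$ points, one for each rival. Take $\hat{\mathbf c}_k$ and the vectors $\mathbf e_\mu$ orthonormal and orthogonal to $\mathbb R^d$, so that $N=P+d$. Set
$$\hat{\mathbf c}_\mu=\eta\,\hat{\mathbf c}_k+\sqrt{\eta(1-\eta)}\,\mathbf u_\mu+\sqrt{1-\eta}\,\mathbf e_\mu,\qquad \boldsymbol\delta=-\xi\hat{\mathbf c}_k+r\boldsymbol\gamma/\sqrt d,$$
where $\xi\sim\mathcal N(0,v^2)$ and $\boldsymbol\gamma\sim\mathcal N(0,I_d)$ are independent.

These are unit vectors with $g_\mu=\eta$. Distinct rivals have overlap $\eta^2+\eta(1-\eta)\mathbf u_\mu\cdot\mathbf u_{\mu'}\le\eta$. Thus Assumptions 3.1–3.2 hold with $m=0$, and $X_\mu=\kappa r\,\mathbf u_\mu\cdot\boldsymbol\gamma/\sqrt d$.

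**Lemma A.2.2** (*dense competition*). For every $a>0$ and every list $S$,
$$\max_\mu X_\mu\ge(1-\epsilon)\kappa r\,\frac{\|\boldsymbol\gamma\|}{\sqrt d},\qquad \Pr\Big[\max_SX_\mu>a\Big]\le|S|\,e^{-a^2d/(2\kappa^2r^2)}.$$

*Proof.* The first bound is the net property, and the second is a union bound. ∎

*Proof of the lower bound in Theorem 3.3.* Fix $K$ and let $d\to\infty$, so that $\|\boldsymbol\gamma\|/\sqrt d\to1$ in probability. By Lemma A.2.2 and (4),
$$D_K(r,\lambda)\ge\Phi\Big(\frac{1/\lambda-a}{v}\Big)-\Phi\Big(\frac{1-(1-\epsilon)\kappa r}{v}\Big).$$
Let $a,\epsilon\to0$, put $t=1/(\lambda v)$, and take the supremum over $v$. ∎

*Proof of Proposition 3.4.* Choose $\epsilon$ with $(1-\epsilon)\kappa r>1$, and set $v=1/\sqrt d$ and $a=1/(2\lambda)$. Lemma A.2.2 gives $\mathrm{Acc}\to0$. It also gives $\mathrm{Acc}_S(\lambda)\to1$ uniformly over $|S|\le e^{a^2d/(4\kappa^2r^2)}$. This size is at least $P^c$ for a fixed $c>0$, since $P\le1+(3/\epsilon)^d$.

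For the second sequence, replace every $\mathbf u_\mu$ by the same unit vector. The assumptions still hold. All the $Y_\mu$ now coincide and tend to zero in probability, so $\mathrm{Acc}\to1$. Neither $g_\mu$ nor the joint law of $(\xi,\hat{\mathbf c}_\mu\cdot\boldsymbol\delta)$ depends on $\mathbf u_\mu$, which proves (b). ∎

**Remark A.2.3** (*total radius*). Under the constraint $R\le r$, the upper bounds persist because $R_\perp\le R$. For the lower bounds, use a slightly smaller transverse radius and a small $v$. The error is still positive in the biased phase and still approaches one in the dense phase.

### A.3 Proof of Theorem 4.1

For $K\ge8$, write $z_K=\Phi^{-1}(1-2/K)\sim\sqrt{2\ln K}$.

**Lemma A.3.1** (*pruning*). Let $\{Z_\mu\}$ be finitely many jointly Gaussian variables with arbitrary means and total variance at most $V$. Some $S$ with $|S|\le K$ satisfies
$$\mathbb E\Big[\max_\mu Z_\mu-\max_SZ_\mu\Big]\le\frac{8\sqrt{2V/K}}{z_K}.$$

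*Proof.* Suppose that $j>K$ variables remain. The set $A$ of those with variance at most $2V/j$ has at least $j/2$ members. For $\mu\in A$, put $W_\mu=Z_\mu-\max_{A\setminus\{\mu\}}Z_{\mu'}$. The events $\{W_\mu>0\}$ are disjoint, so one of them has probability at most $2/j$. Fix that $\mu$.

By Fact A applied to $-W_\mu$, the variable $W_\mu$ has the law of $f(z)$, with $f$ nondecreasing and $v$-Lipschitz for $v=2\sqrt{2V/j}$. The probability bound forces $f(z_j)\le0$. Hence
$$\mathbb E(W_\mu)_+\le v\,\mathbb E(z-z_j)_+\le\frac{2v}{j\,z_j}\le\frac{4\sqrt{2V}}{j^{3/2}z_K}.$$
Deleting $\mu$ lowers the current maximum by at most $(W_\mu)_+$. Sum over $j>K$. ∎

**Proposition A.3.2** (*from maxima to accuracy*). For any centroids and any Gaussian class with $\sum_\mu\mathrm{Var}\,X_\mu\le V$,
$$\Delta_{2K}(1)\le\frac{16\sqrt{2V/K}}{z_K}+\frac{16V+48V^2}{K}.$$

*Proof.* List the $K$ rivals with largest $\mathrm{Var}\,X_\mu$, and let $U$ be the rest, which we may assume nonempty. On $U$ the standard deviations are at most $a=\sqrt{V/K}$. A fourth-moment union bound gives $\Pr[\max_UX_\mu\ge1/2]\le48V^2/K$.

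Let $v^2=\mathrm{Var}\,\xi$. If $v\le2a$, then $\Pr[\xi\ge1/2]\le16V/K$, and the claim follows. Otherwise write $\xi=v\zeta$ and $X_\mu=\alpha_\mu\zeta+X'_\mu$ on $U$, with $X'$ independent of $\zeta$ and $|\alpha_\mu|\le v/2$. Put $Z_\mu=(X'_\mu-1)/(v+\alpha_\mu)$. For nonempty $S\subseteq U$, integrating over $\zeta$ gives
$$\Pr\Big[\max_SY_\mu\ge1\Big]=\mathbb E\,\Phi\Big(\max_SZ_\mu\Big).$$
The $Z_\mu$ have total variance at most $4V/v^2$. Add to the list the set $S$ given by Lemma A.3.1. The error is then at most $\mathbb E[\Phi(\max_UZ_\mu)-\Phi(\max_SZ_\mu)]$.

Except with probability $48V^2/K$, all $X'_\mu<1/2$, and so all $Z_\mu\le-1/(3v)$. On that half-line, $\Phi$ has Lipschitz constant $\phi(1/(3v))\le3\phi(1)v\le v$. Multiplying this by the bound $16\sqrt{2V/K}/(vz_K)$ from Lemma A.3.1 completes the proof. ∎

*Upper bounds.* For orthonormal centroids, $X_\mu=R\sigma_\mu s_\mu$ and $V=r^2$ is admissible. Proposition A.3.2 gives the first rate.

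For the second, let $\mu_0$ be the rival of rank $K$, and let $U$ consist of $\mu_0$ and all unlisted rivals. On $U$, the standard deviation of $X_\mu$ is at most $a=r/\sqrt K$. Taking moments of order $p=2\ln K$ recovers the estimate of Paes Leme et al. (2025):
$$\mathbb E\max_U|X_\mu|\le\sqrt p\,(a^{p-2}r^2)^{1/p}=a\sqrt{2e\ln K}=:\varrho .$$
Let $v_0$ be the standard deviation of $Y_{\mu_0}$, and $v_1\le v_0+2a$ the largest standard deviation of $Y_\mu$ on $U$. For $\varrho<1/2$, Fact A bounds the error by
$$\Pr[Y_{\mu_0}<1]-\Pr\Big[\max_UY_\mu<1\Big]\le\Phi\Big(\frac1{v_0}\Big)-\Phi\Big(\frac{1-\varrho}{v_1}\Big)\le2a+\Psi(1-\varrho)=O(\varrho).$$
Here we used that $v\mapsto\Phi(1/v)$ is 1-Lipschitz on $[0,\infty)$, and that $\Psi(1-\varrho)\le\phi(1)\varrho/(1-\varrho)$.

*Lower bounds.* Take $2K$ rivals and independent standard normals $\xi,\gamma_0,\dots,\gamma_{2K}$. Put $a=r/\sqrt{2K}$ and $t=\Phi^{-1}(1-1/K)\sim\sqrt{2\ln K}$. Note that $K(1-\Phi(t+1/t))\to1/e$.

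First let $X_\mu=a\gamma_\mu$. For any list of size $K$, with probability bounded away from zero, all listed $\gamma_\mu$ are at most $t$ and some unlisted one exceeds $t+1/t$. The list then misses an error whenever $1-a(t+1/t)\le\xi<1-at$. This independent event has probability of order $a/t$.

Next let $X_\mu=a\gamma_0$ for $\mu\le K$, and $X_\mu=a\gamma_\mu/2$ for $\mu>K$. Then $\mathcal R_K=\{1,\dots,K\}$. With probability bounded away from zero, $\gamma_0\le0$ and some unlisted $\gamma_\mu$ exceeds $t$. An error is missed whenever $1-at/2\le\xi<1$, which has probability of order $at$. ∎

### A.4 Proof of Theorem 5.2

By standard tail bounds, with probability tending to one, $\|\mathbf c_\mu\|^2\ge N/2$ for all $\mu$, and all distinct pairs satisfy $|G_{\mu\mu'}|\le\bar g:=3\sqrt{\ln P/N}$.

*Part (a).* An $N\times n$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt n+t$, except with probability $e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=2\sqrt{n\ln P}$ and a union bound over all sets of centroids. With probability tending to one, every $n\times n$ principal submatrix $G_A$ has norm at most $C_0(1+n\ln P/N)$.

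For any class, $\sum_{\mu\in A}\sigma_\mu^2\le\|G_A\|$. The rival of rank $n$ therefore has $\sigma_{(n)}^2\le C_0(1/n+\ln P/N)$. Since $\beta<q/2$,
$$Q:=\sum_{n\ge K}\sigma_{(n)}^q\le C\big(K^{1-q/2}+P(\ln P/N)^{q/2}\big)=CK^{1-q/2}+o(1).$$
After division by $\|\mathbf c_k\|$, the true logit is $1-\xi$ and the rival logits are $g_\mu+R\sigma_\mu s_\mu$. If the list misses an error, the true logit lies between the logit of rank $K$ and an unlisted one. Hence
$$|1-\xi|\le\bar g+r\max_{n\ge K}\sigma_{(n)}|s_{(n)}|.$$
For every $u>0$, this has probability at most $2H(\bar g+u)+Mr^qQ/u^q$. Take $u=Q^{1/(q+1)}$, or let $u\to0$ if $Q=0$.

*Part (b).* Fix $1<r_0<r$. Let $J$ be a uniformly random rival and $\zeta$ an independent standard normal. Set
$$\boldsymbol\delta=-v\zeta\,\hat{\mathbf c}_k+r_0(\hat{\mathbf c}_J-\mathbb E_J\hat{\mathbf c}_J).$$
Choose $v>0$ so small that $v^2+r_0^2\le r^2$ and that the event $E=\{\lambda v|\zeta|\le\frac12\min(1,r_0-1)\}$ has probability at least $1-\varepsilon$. Then $R\le r$, and $\xi$ has density at most $H=1/(v\sqrt{2\pi})$.

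To check the moments, condition on $\hat{\mathbf c}_\mu$. The variables $\sqrt N\,G_{\mu\mu'}$ with $\mu'\ne\mu$ are i.i.d., and their moments converge to those of $z$. By a fourth-moment bound, their empirical mean, second moment and $q$th absolute moment are within any fixed tolerance of the normal values, except with probability $O(P^{-2})$. A union bound makes this uniform in $\mu$. The term $J=\mu$ adds at most $N^{q/2}/(P-1)\to0$.

Thus $\hat{\mathbf c}_\mu\cdot\boldsymbol\delta$ is a sum of two independent centered terms, each with $L^q$ norm at most $\|z\|_q+o(1)$ times its $L^2$ norm. It follows that $\|s_\mu\|_q\le\sqrt2\|z\|_q+o(1)\le2\|z\|_q$, so the class is regular.

On $E$, at any inflation $\lambda'\in[1,\lambda]$, the normalized true logit is $1-\lambda'v\zeta+o(1)$. The logit of $J$ is $\lambda'r_0+o(1)$, and all other logits are uniformly $o(1)$. At $\lambda'=1$ the rival $J$ wins, so $\mathrm{Acc}\le\varepsilon$. At $\lambda'=\lambda$ the true class beats every rival other than $J$, so $\mathrm{Acc}_S(\lambda)\ge1-\varepsilon-|S|/(P-1)$. ∎
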